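# How Much Acceleration Does Cautious Momentum Keep on a Fixed Quadratic?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cautious momentum is the heavy-ball method with a gate that blocks every coordinate step not opposed to the current gradient. We determine what this gate costs on a fixed quadratic with condition number $\kappa$ and arbitrary eigenvectors. With step size of order $\kappa^{-1/3}/L$ and damping $1-\beta$ of order $\kappa^{-2/3}$, the unnormalized method reduces the objective gap by a factor $\varepsilon$ in $O(\kappa^{2/3}\log(1/\varepsilon))$ gradient evaluations, in every dimension. Conversely, for every constant step size and momentum parameter, there is a quadratic on which the method, started with zero momentum, has asymptotic convergence factor at least $1-O(\kappa^{-2/3})$. The optimal exponent is therefore $2/3$, strictly between those of heavy ball and gradient descent. Under the usual accelerated tunings, including Polyak's, the worst-case factor is at least $1-O(1/\kappa)$. The upper bound comes from a two-step energy that the gate can increase only at second order in the step size. The lower bound uses that increase to sustain a trajectory on which most updates are blocked.

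## 1 Introduction

On a quadratic with condition number $\kappa$, heavy-ball momentum replaces the $\kappa$ in the complexity of gradient descent by $\sqrt\kappa$ (Polyak, 1964). Cautious momentum adds one operation: a coordinate moves only if its momentum agrees in sign with its gradient (Liang et al., 2026). This gate does not commute with rotations, so the eigenvalue analysis of heavy ball no longer applies.

Anonymous (2026) analyzes the gate when the Hessian is nearly diagonal and changes adversarially. If the diagonal entries have ratio $\kappa_D$, acceleration survives relative off-diagonal coupling of order $\kappa_D^{-1/2}$, and slightly stronger coupling permits divergence. That counterexample changes the Hessian at every step. It thus leaves undecided whether coupling is harmful in itself, or only in combination with time variation.

**Main question.** *If the Hessian is fixed, the coupling is unrestricted, and the method is tuned as well as possible, how much of Polyak's acceleration remains?*

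### 1.1 Our Contributions

Theorem 2.1 determines the optimal rate up to universal constants.

1. **Partial acceleration in every basis.** One explicit tuning needs $O(\kappa^{2/3}\log(1/\varepsilon))$ evaluations on every quadratic. To our knowledge, no bound better than linear in $\kappa$ was known without a restriction on coupling.
2. **A matching lower bound.** No constant tuning improves the exponent $2/3$, even from zero initial momentum.
3. **Failure of the usual tunings.** With step size of order $1/L$ and damping of order $\kappa^{-1/2}$, the worst-case rate is no better in order than that of gradient descent.

### 1.2 Related Work

**Cautious updates.** Liang et al. (2026) prove descent in continuous time and compare single steps with those of the base optimizer. On a two-dimensional diagonal quadratic, they observe that tuned cautious variants beat the optimal heavy-ball rate, and they propose proving such an improvement. For the unnormalized coordinate gate, our result excludes an improvement that holds in every basis. The closest work is Anonymous (2026), whose algorithm and scaled variables we use. We also borrow its plan of prescribing a scalar cycle, placing shifted copies in different coordinates, and preparing the momentum separately. Here a single matrix must generate both the preparation and the cycle.

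**Lower bounds for heavy ball.** Heavy ball has no accelerated tuning on general smooth strongly convex functions (Goujaud et al., 2025). Hernanz (2026) and Pasechnyuk-Vilensky & Takáč (2026) obtain sharp rates in that setting from geometrically scaled trajectories. Those obstructions need nonquadratic objectives, whereas ours is quadratic and is caused by the gate.

**Energies and interpolation.** Two-step bilinear energies are classical for symmetric threshold networks with parallel updates (Goles-Chacc et al., 1985), and our upper bound adapts this idea. Kharitenko & Scherer (2022) construct counterexamples to stability by lifting to higher dimension. To realize a trajectory by a symmetric matrix, we use the interpolation theorem of Bousselmi et al. (2024).

## 2 Fixed quadratics and main results

### 2.1 Problem setting and algorithm

Let $f(x)=\frac12(x-x^\star)^\top H(x-x^\star)$, where $H$ is symmetric and $0\prec\mu I\preceq H\preceq LI$. Throughout, $\kappa=L/\mu$ bounds the spectral condition number, not the diagonal ratio. With $g_t=\nabla f(x_t)$, the method is
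$$v_{t+1}=\beta v_t+g_t,\qquad x_{t+1,i}=x_{t,i}-\eta v_{t+1,i}\mathbf 1\{v_{t+1,i}g_{t,i}>0\},\qquad v_0=0. \tag{2.1}$$
The parameters $\eta>0$ and $\beta\in[0,1]$ may depend on $\mu$ and $L$. The worst-case convergence factor is
$$q(\eta,\beta)=\sup\ \limsup_{t\to\infty}\|x_t-x^\star\|^{1/t},$$
where the supremum ranges over finite dimensions, Hessians as above, and initial points.

### 2.2 Main result

**Theorem 2.1 (The optimal exponent).** *There are universal constants $C$ and $\kappa_0$ for which the following statements hold.*

(i) **Convergence.** *For $\kappa\ge1$, set $\eta=\kappa^{-1/3}/(8L)$ and $\beta=1-\kappa^{-2/3}/4$. Every trajectory of (2.1) satisfies*
$$f(x_t)\le 7\exp\left(-\frac{t}{92\,\kappa^{2/3}}\right)f(x_0)\qquad(t\ge0).$$

(ii) **Lower bound for every tuning.** *If $\kappa\ge\kappa_0$, then $q(\eta,\beta)\ge1-C\kappa^{-2/3}$ for all $\eta>0$ and $\beta\in[0,1]$. Dimension $O(\kappa^{2/3})$ suffices.*

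(iii) **Lower bound for the usual tunings.** *For each $c>0$ there are $C_c$ and $\kappa_c$ such that $q(\eta,\beta)\ge1-C_c/\kappa$ whenever $\kappa\ge\kappa_c$, $\eta L\ge c$, and $1-\beta\ge c\kappa^{-1/2}$.*

### 2.3 Consequences of the main result

Parts (i) and (ii) give
$$1-\inf_{\eta,\beta}q(\eta,\beta)=\Theta(\kappa^{-2/3}).$$
Without the gate, this quantity is $\Theta(\kappa^{-1/2})$.

The loss can be attributed entirely to coupling. Normalize $\mu=1-\rho$ and $L=1+\rho$, and replace $H$ by
$$H'=\begin{pmatrix}I&H-I\\H-I&I\end{pmatrix}.$$
This matrix has unit diagonal, and its off-diagonal part has norm at most $\rho$. The trajectory starting at $(x_0,x_0)$ consists of two copies of the original one. Hence, on unit-diagonal Hessians with coupling at most $\rho$, the optimal time scale is $\Theta((1-\rho)^{-2/3})$ as $\rho\to1$.

## 3 How the gate affects the energy

Translate $x^\star$ to zero and write
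$$K=\eta H,\qquad a=\eta L,\qquad \lambda=a/\kappa,\qquad r=1-\beta,\qquad p_t=\eta v_{t+1}.$$
Then $\lambda I\preceq K\preceq aI$, and the iteration is
$$h_t=Kx_t,\quad p_t=\beta p_{t-1}+h_t,\quad w_{t,i}=p_{t,i}\mathbf 1\{p_{t,i}h_{t,i}>0\},\quad x_{t+1}=x_t-w_t. \tag{3.1}$$
Zero initial momentum means $p_{-1}=0$. The rest of this section is informal.

### 3.1 A heavy-ball step and a sign step

When $h_{t,i}\ne0$, we have $w_{t,i}=\frac12p_{t,i}+\frac12|p_{t,i}|\operatorname{sign}h_{t,i}$. The first term is half a heavy-ball step. The second is a sign step, and sign steps of constant length cannot increase $\langle x_{t+1},Kx_t\rangle$.

The lengths $|p_{t,i}|$ do change, but this matters only where the gradient has just changed sign. On those coordinates, the gradient has norm at most $a\|p_{t-1}\|$. As a result, the gate creates $O(a^2\|p\|^2)$ energy per step, while damping removes about $r\|p\|^2$.

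### 3.2 Proof ideas

If $r\gtrsim a^2$, damping dominates and the method has the heavy-ball decay rate $\min\{r,\lambda/r\}$. Maximizing this rate subject to $r\gtrsim a^2$ gives $\kappa^{-2/3}$.

If $r\ll a^2$, the energy created by one accepted update pays for $n\approx a^2/r$ steps of damping. We construct a trajectory on which each coordinate moves only twice every $n$ steps. Its decay rate is of order $\lambda/(rn)\approx1/(\kappa a)$. Small steps limit the rate to $\sqrt{a/\kappa}$, and these two obstructions meet at $a=\kappa^{-1/3}$.

## 4 Proof of convergence

### 4.1 A two-step energy

Define $\mathcal E_t=\langle x_{t+1},Kx_t\rangle+\frac12\|p_t\|^2$.

**Lemma 4.1 (Energy created by the gate).** *For $t\ge1$,*
$$\mathcal E_t-\mathcal E_{t-1}\le\left(\frac{a^2}2+ra-\frac{1-\beta^2}2\right)\|p_{t-1}\|^2 .$$

*Proof.* Since $K$ is symmetric, the first term of the energy changes by
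$$\langle h_t,x_{t+1}-x_{t-1}\rangle=-\langle h_t,w_t+\beta w_{t-1}\rangle-r\langle h_t,w_{t-1}\rangle .$$
We have $h_t=h_{t-1}-Kw_{t-1}$ and $\langle h_{t-1},w_{t-1}\rangle\ge0$, so $-r\langle h_t,w_{t-1}\rangle\le ra\|p_{t-1}\|^2$. The second term of the energy changes by
$$\tfrac12\langle h_t,p_t+\beta p_{t-1}\rangle-\tfrac12(1-\beta^2)\|p_{t-1}\|^2.$$

We bound the two remaining inner products coordinatewise. Write $h=h_{t,i}$, $y=\beta p_{t-1,i}$, and $p=y+h$. Let $\epsilon=1$ if coordinate $i$ was accepted at time $t-1$, and $\epsilon=-1$ otherwise. Its contribution is
$$d_i=-\tfrac12|hp|-\tfrac12\epsilon hy .$$
If $\epsilon hy\ge0$, then $d_i\le0$. If $\epsilon hy<0$, then $d_i=\frac12|h|(|y|-|p|)\le\frac12h^2$. In this second case, the previous gate decision gives $\epsilon h_{t-1,i}y\ge0$, so $h\,h_{t-1,i}\le0$.

In both cases, therefore, $d_i\le\frac12(h_{t,i}-h_{t-1,i})^2$. Summing gives $\sum_id_i\le\frac12\|Kw_{t-1}\|^2\le\frac12a^2\|p_{t-1}\|^2$. □

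### 4.2 Convergence at every iteration

**Proposition 4.2 (The heavy-ball rate under sufficient damping).** *Suppose $a\le1/8$ and $2a^2\le r\le1/4$, and put $\gamma=\min\{r,\lambda/r\}$. Then $f(x_t)\le7e^{-\gamma t/23}f(x_0)$.*

*Proof.* Under these assumptions, Lemma 4.1 gives $\mathcal E_t-\mathcal E_{t-1}\le-\frac r2\|p_{t-1}\|^2$. Set
$$F_t=\langle x_t,Kx_t\rangle,\quad N_t=F_t+\|p_t\|^2,\quad D_t=\langle x_t,p_t\rangle,\quad V_t=\mathcal E_t-\tfrac\gamma8D_t.$$

We first compare $V_t$ with $N_t$. The bound $\|h_t\|^2\le F_t/8$ gives $0\le\langle w_t,h_t\rangle\le N_t/5$. The bound $\gamma^2\le\lambda$ gives $\gamma|D_t|\le N_t/2$. Since $\mathcal E_t=F_t-\langle w_t,h_t\rangle+\frac12\|p_t\|^2$, it follows that
$$N_t/5\le V_t\le 11N_t/10. \tag{4.1}$$

Next, $\langle w_{t-1},p_{t-1}\rangle=\|w_{t-1}\|^2$ and $\lambda\|x_t\|^2\le F_t$ imply
$$D_t-D_{t-1}=F_t-r\langle x_t,p_{t-1}\rangle-\|w_{t-1}\|^2\ge\frac{F_t}2-\left(1+\frac{r^2}{2\lambda}\right)\|p_{t-1}\|^2.$$
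Using $\gamma(1+r^2/(2\lambda))\le3r/2$ and $N_t\le\frac54F_t+2\|p_{t-1}\|^2$, we obtain
$$V_t-V_{t-1}\le-\frac r4\|p_{t-1}\|^2-\frac\gamma{16}F_t\le-\frac\gamma{20}N_t\le-\frac\gamma{22}V_t .$$
Thus $V_t\le e^{-\gamma t/23}V_0$. Zero initial momentum gives $N_0\le9F_0/8$, and (4.1) completes the proof. □

The tuning in Theorem 2.1(i) satisfies these assumptions with $\gamma=\kappa^{-2/3}/4$. This proves part (i).

## 5 Proof of the lower bounds

The main step is the following construction, which for now allows nonzero initial momentum.

**Proposition 5.1 (A slowly decaying trajectory).** *There is a universal $c_0>0$ with the following property. Suppose $a\le4$, and let an integer $n$ and a number $s$ satisfy*
$$12\le n\le\min\left\{\frac{c_0a^2}r,\sqrt{\frac\kappa{200}}\right\},\qquad \frac{12\lambda}{rn}\le s\le\frac r2. \tag{5.1}$$
*Then some symmetric $K$ with spectrum in $[\lambda,a]$ has a trajectory of (3.1) with $\|x_t\|=(1-s)^t\|x_0\|>0$.*

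### 5.1 Realizing a trajectory by one Hessian

For sequences $x_t,h_t\in\mathbb R^d$, define the kernels
$$\begin{aligned}\mathcal A(t,t')&=\langle x_t,h_{t'}\rangle-\langle h_t,x_{t'}\rangle,\\ \mathcal S(t,t')&=\tfrac{a+\lambda}2\big(\langle x_t,h_{t'}\rangle+\langle h_t,x_{t'}\rangle\big)-\langle h_t,h_{t'}\rangle-a\lambda\langle x_t,x_{t'}\rangle .\end{aligned}$$

**Lemma 5.2 (Bousselmi et al., 2024, Theorem 3.3).** *There is a symmetric $K$ with spectrum in $[\lambda,a]$ and $h_t=Kx_t$ for all $t$ if and only if $\mathcal A=0$ and $\mathcal S$ is positive semidefinite.*

The cited theorem concerns finitely many pairs. For infinite sequences, apply it to finitely many pairs $(x_t,h_t)$ that span all the others.

### 5.2 Scalar cycles with two accepted updates

Set
$$\vartheta=1-s,\quad b=\beta/\vartheta,\quad J=a/100,\quad P=1+J,\quad Q=1+2J,\quad \zeta=rn.$$
Then $r/2\le1-b\le r$ and $\zeta\le10^4c_0J^2$. Implied constants below are universal, and $c_0$ is chosen sufficiently small. In particular, $\vartheta$ and all $b^j$ with $|j|\le n$ equal $1+O(\zeta)$.

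For $2\le j\le n-2$, Section 5.3 will choose numbers
$$u_j,\ u'_j=1+O(\zeta/J). \tag{5.2}$$
For each $k\in\{2,\dots,n-2\}$, define an $n$-periodic sequence by $p^k_0=P$, $p^k_k=Q$, and
$$p^k_t=b^{t-1}u_k\quad(0<t<k),\qquad p^k_t=b^{t-k-1}u'_{n-k}\quad(k<t<n).$$
The sequence $h^k_t=p^k_t-bp^k_{t-1}$ vanishes except at four phases:

| Phase $t$ | $h^k_t$ | Value up to $O(\zeta/J)$ |
|---|---|---|
| $0$ | $P-b^{n-k-1}u'_{n-k}$ | $J$ |
| $1$ | $u_k-bP$ | $-J$ |
| $k$ | $Q-b^{k-1}u_k$ | $2J$ |
| $k+1$ | $u'_{n-k}-bQ$ | $-2J$ |

All $p^k_t$ are positive and $\zeta/J=O(c_0J)$, so the gate accepts exactly at phases $0$ and $k$. The step sequence is $w^k=P\delta_0+Q\delta_k$, where $\delta_j$ is the indicator of phase $j$. Let $x^k_t=\sum_{j\ge0}\vartheta^jw^k_{t+j}$. This sequence is positive and periodic, and satisfies $\vartheta x^k_{t+1}=x^k_t-w^k_t$.

Use one coordinate for each $k$ and each shift $m\in\mathbb Z_n$, and put
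$$(x_t,h_t,p_t)_{(k,m)}=\vartheta^t\,(x^k_{t+m},\,h^k_{t+m},\,p^k_{t+m}). \tag{5.3}$$
These vectors satisfy $\|x_t\|=\vartheta^t\|x_0\|$ and the last three equations of (3.1). It remains to verify the two conditions of Lemma 5.2.

### 5.3 Making the correlations symmetric

For $j\in\mathbb Z_n$, let
$$G(j)=\sum_{k,m}x^k_mh^k_{m+j},\qquad R(j)=G(j)-\vartheta G(j-1)=\sum_k\big(Ph^k_j+Qh^k_{j+k}\big).$$
Since $\langle x_t,h_{t'}\rangle=\vartheta^{t+t'}G(t'-t)$, we have $\mathcal A=0$ if $G$ is even. We will arrange that
$$G=e/s+\psi_0\delta_0+\psi_1(\delta_1+\delta_{-1}) \tag{5.4}$$
for real numbers $e,\psi_0,\psi_1$. The map $G\mapsto R$ is invertible because $0<\vartheta<1$. Hence (5.4) is equivalent to $R(j)=e$ for $3\le j\le n-2$, together with
$$\begin{aligned}R(-1)&=e+\psi_1,& R(0)&=e+\psi_0-\vartheta\psi_1,\\ R(2)&=e-\vartheta\psi_1,& R(1)&=e+\psi_1-\vartheta\psi_0.\end{aligned} \tag{5.5}$$

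Put $\Gamma=2PQ-P-Q=3J+4J^2$. Leaving $e$ free, set
$$\psi_1=-\Gamma-e,\qquad \alpha_2=e+\vartheta(\Gamma+e),\qquad \alpha_j=\Gamma+e\quad(j\ge3).$$
Define $u_j,u'_j$ by the nonsingular system
$$Pu_j+Qu'_j=b^{1-j}(2PQ-\alpha_j),\qquad Qu_j+Pu'_j=2bPQ-\Gamma. \tag{5.6}$$
By the table, only the following terms contribute to $R(j)$ for $2\le j\le n-1$:
$$\begin{aligned}Ph^j_j+Qh^{n-j}_0&=2PQ-b^{j-1}(Pu_j+Qu'_j)=\alpha_j&&(j\le n-2),\\ Ph^{j-1}_j+Qh^{n+1-j}_1&=Qu_{n+1-j}+Pu'_{n+1-j}-2bPQ=-\Gamma&&(j\ge3).\end{aligned}$$
This gives the required values of $R$ at every lag except $0$ and $1$. At those lags, the table and (5.6) give
$$\begin{aligned}R(0)&=\sum_{j=2}^{n-2}\big[P^2+Q^2-b^{j-1}(2bPQ-\Gamma)\big],\\ R(1)&=\sum_{j=2}^{n-2}\big[b^{1-j}(2PQ-\alpha_j)-b(P^2+Q^2)\big].\end{aligned}$$

Define $\psi_0=R(0)-e+\vartheta\psi_1$. The one remaining equation in (5.5) becomes
$$R(1)+\vartheta R(0)-(1+\vartheta)e+(1-\vartheta^2)(\Gamma+e)=0.$$
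Its left side is affine in $e$, with slope at most $-(n-4)$. At $e=0$ it is $O(n\zeta)$, because corresponding summands of $R(0)$ and $R(1)$ cancel when $b=\vartheta=1$. The equation therefore has a solution $e=O(\zeta)$.

For this $e$, both right sides in (5.6) equal $P+Q+O(\zeta)$. The coefficient matrix has eigenvalues $P+Q$ and $-J$, so (5.2) follows. Thus (5.4) holds exactly, with
$$\psi_1=-\Gamma+O(\zeta),\qquad \psi_0=(n-3)(\Gamma+J^2)-\Gamma+O(n\zeta). \tag{5.7}$$

### 5.4 Checking the spectrum

For $z^n=1$, write $\hat x^k(z)=\sum_mx^k_mz^{-m}$, and similarly for the other periodic sequences. For finitely many real coefficients $c_t$, Parseval's identity and (5.3) give
$$\sum_{t,t'}c_tc_{t'}\mathcal S(t,t')=\frac1n\sum_z\Big|\sum_tc_t\vartheta^tz^t\Big|^2\,S(z),$$
where
$$S(z)=\sum_k\operatorname{Re}\Big[\overline{(\hat h^k-\lambda\hat x^k)}\,(a\hat x^k-\hat h^k)\Big]=(a+\lambda)\hat G-\sum_k|\hat h^k|^2-a\lambda\sum_k|\hat x^k|^2.$$
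We show that $S(z)\ge0$.

*Case 1: $z\ne1$.* By (5.4), (5.7), and $n\ge12$,
$$\hat G(z)\ge\psi_0-2|\psi_1|\ge(n-6)\Gamma-O(n\zeta)\ge nJ.$$
The table gives $|\hat h^k|\le7J$. Also $|1-\vartheta z|\ge\sqrt\vartheta\,|1-z|\ge3/n$, so $|\hat x^k|=|\hat w^k|/|1-\vartheta z|\le n$. Since $a=100J$ and $\lambda n^2\le J/2$,
$$S(z)\ge anJ-49nJ^2-a\lambda n^3\ge(100-49-50)nJ^2>0.$$

*Case 2: $z=1$.* For every $k$,
$$\frac{\hat h^k(1)}{\hat x^k(1)}=\frac{s(1-b)\sum_mp^k_m}{P+Q}\in\left[\frac{rns}{12},\,rns\right]\subseteq[\lambda,a].$$
Each summand of $S(1)$ is therefore nonnegative.

Lemma 5.2 now supplies $K$, which proves Proposition 5.1. □

### 5.5 Starting from zero momentum

The next lemma removes the initial momentum without changing the Hessian over time. It applies to any trajectory and is proved in Appendix A.

**Lemma 5.3 (Preparation by a fixed Hessian).** *Assume $\beta>0$, $r^2\le a/2$, $a\le4$, and $\kappa>72$. Let $(x^\circ_t)$ be a trajectory of (3.1) in $\mathbb R^d$, with any initial momentum, for a symmetric $K^\circ$ with spectrum in $[\lambda,a]$. Then some symmetric $K$ with spectrum in $[\lambda,a]$, in dimension $8d+O(a^{-1/2})$, has a zero-momentum trajectory with $\|x_t\|=\|x^\circ_{t-4}\|$ for all large $t$.*

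For small $c_0$, the hypotheses of Proposition 5.1 imply those of this lemma. Consequently,
$$a\le4\ \text{ and (5.1)}\quad\Longrightarrow\quad q(\eta,\beta)\ge1-s. \tag{5.8}$$

### 5.6 Covering every tuning

One-dimensional examples handle the remaining parameters. Appendix B proves the following bounds.

**Lemma 5.4 (Scalar obstructions).** *Let $\kappa\ge2$.*

(a) *If $a\ge4$, then $q\ge1$.*

(b) *If $4\lambda\le r^2$, then $q\ge1-2\lambda/r$.*

(c) *If $r\le\sigma\le1/4$ and $2\lambda\le\sigma^{3/2}$, then $q\ge1-8\sigma$.*

*Proof of Theorem 2.1(ii).* By (a), we may assume $a<4$. Fix $C_1\ge4$ with $208/C_1^3\le c_0$, and put $\sigma=C_1\kappa^{-2/3}$. For large $\kappa$, we have $\sigma\le1/4$ and $2\lambda\le8/\kappa\le\sigma^{3/2}$.

If $r\le\sigma$, apply (c). If $r>\sigma$ and $\lambda\le r\sigma/4$, then (b) gives $q\ge1-\sigma/2$.

It remains to treat $r>\sigma$ and $\lambda>r\sigma/4$. Take $s=\sigma/2$ and $n=\lceil48\lambda/(r\sigma)\rceil$. Then $12\le n\le52\lambda/(r\sigma)$ and $12\lambda/(rn)\le s\le r/2$. The inequality $\lambda>\sigma^2/4$ gives $\kappa^{-1/3}<4a/C_1^2$, and hence
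$$rn\le\frac{52a\kappa^{-1/3}}{C_1}\le\frac{208a^2}{C_1^3}\le c_0a^2.$$
Finally, $n\le52\lambda/\sigma^2=O(\kappa^{1/3})$, which is below $\sqrt{\kappa/200}$ for large $\kappa$. Thus (5.8) gives $q\ge1-\sigma/2$. The dimension is $O(n^2+a^{-1/2})=O(\kappa^{2/3})$. □

*Proof of Theorem 2.1(iii).* Again assume $a<4$, and take $\kappa$ large in terms of $c$. If $r>c_0a^2/12$, then $r$ is bounded below and (b) applies.

Otherwise, let $n$ be the largest integer allowed by (5.1). Then $rn\ge\frac12\min\{c_0c^2,c/\sqrt{200}\}$. Hence $s=12\lambda/(rn)$ is $O_c(1/\kappa)$ and is at most $r/2$, so (5.8) applies. □

## 6 Conclusion

On fixed quadratics, the cautious gate changes the optimal condition-number exponent of heavy ball from $1/2$ to $2/3$. Coupling alone therefore costs a polynomial factor, although a suitably reduced step size retains some acceleration in every basis.

The lower bound is asymptotic in the iteration count and concerns exact trajectories of the unnormalized rule (2.1), including its rejection of zero products. We do not claim that these trajectories are stable under perturbation or typical of random problems. We also leave open the exponent in bounded dimension, and whether a fixed Hessian can cause divergence whenever $1-\beta\ll(\eta L)^2$.

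## References

Anonymous. How much coordinate coupling can cautious momentum tolerate? Submission to ICLR 2027, 2026.

N. Bousselmi, J. M. Hendrickx, and F. Glineur. Interpolation conditions for linear operators and applications to performance estimation problems. *SIAM Journal on Optimization*, 2024. arXiv:2302.08781.

E. Goles-Chacc, F. Fogelman-Soulié, and D. Pellegrin. Decreasing energy functions as a tool for studying threshold networks. *Discrete Applied Mathematics*, 12:261–277, 1985.

B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Mathematical Programming*, 2025.

M. Hernanz. The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310, 2026.

A. Kharitenko and C. W. Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992, 2022.

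K. Liang, L. Chen, B. Liu, and Q. Liu. Cautious optimizers: Improving training with one line of code. *ICLR*, 2026.

D. Pasechnyuk-Vilensky and M. Takáč. Two answers on heavy-ball dynamics. arXiv:2610.09912, 2026.

B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5):1–17, 1964.

## A Details of the preparation from zero momentum

We prove Lemma 5.3. Call a pair of real sequences $(x_t,h_t)_{t\ge0}$ a *path* if it satisfies the last three equations of (3.1) with $p_{-1}=0$. Multiples of paths are paths. The kernels $\mathcal A$ and $\mathcal S$ are sums over coordinates, so we seek a finite family of paths whose total kernels satisfy Lemma 5.2.

We first construct paths that join the given trajectory after four steps. We then correct their kernels by adding paths that vanish after finitely many steps.

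### A.1 Joining the trajectory with the correct averages

Let $x^\circ=x^\circ_0$, and let $y^\circ$ be the given initial momentum. Define vectors
$$\bar x_3=x^\circ+\tfrac12y^\circ,\qquad \bar p_2=(y^\circ-K^\circ\bar x_3)/\beta,\qquad \bar x_2=(K^\circ)^{-1}\bar p_2,$$
and set $\bar p_1=0$, $\bar w_1=-\bar x_2$, and $\bar w_2=\bar x_2-\bar x_3$.

Fix a coordinate and suppress its index. For each $\epsilon\in\{\pm1\}^3$, set $p_0=\epsilon_0M_0$, $p_3=y^\circ$, and
$$p_t=\epsilon_tM_t+\begin{cases}2\bar w_t,&\epsilon_t\ne\epsilon_{t-1},\\2(\bar p_t-\bar w_t),&\epsilon_t=\epsilon_{t-1},\end{cases}\qquad t=1,2.$$
Choose $M_2$, then $M_1$, then $M_0$ sufficiently large. Then $p_t$ has sign $\epsilon_t$ for $t\le2$, and $h_t=p_t-\beta p_{t-1}$ has sign $-\epsilon_{t-1}$ for $1\le t\le3$.

Step $0$ is accepted. Steps $1$ and $2$ are accepted exactly when $\epsilon_t\ne\epsilon_{t-1}$. If $y^\circ\ne0$, step $3$ is accepted for half of the sign choices. Choose $x_0$ so that $x_4=x^\circ$, and follow the given trajectory from time $4$ onward.

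Averaging over the eight sign choices at times $0,1,2,3$ gives:

| Quantity | Averages |
|---|---|
| momentum | $0,\ 0,\ \bar p_2,\ y^\circ$ |
| step | $0,\ \bar w_1,\ \bar w_2,\ y^\circ/2$ |
| position | $0,\ 0,\ \bar x_2,\ \bar x_3$ |
| gradient | $0,\ 0,\ K^\circ\bar x_2,\ K^\circ\bar x_3$ |

Thus the average gradient is $K^\circ$ times the average position at every time.

Scale all $8d$ paths by $8^{-1/2}$. Their kernels split into those of the averages and those of the deviations from the averages. The former satisfy Lemma 5.2. The latter, denoted $\mathcal A_0$ and $\mathcal S_0$, are supported on $\{0,\dots,3\}^2$. It suffices to add eventually vanishing paths whose kernels satisfy
$$\mathcal A=-\mathcal A_0,\qquad \mathcal S+\mathcal S_0\succeq0. \tag{A.1}$$

### A.2 Paths that end at the minimizer

Let $T=\lceil6/\sqrt a\rceil\ge3$. Given $\xi=(\xi_0,\dots,\xi_{T+1})$, put $\xi_{-1}=\xi_0$ and
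$$x_t=\xi_t,\qquad h_t=(1+\beta)\xi_t-\beta\xi_{t-1}-\xi_{t+1}\qquad(0\le t\le T),$$
with $x_t=h_t=0$ afterwards. The corresponding momentum is $p_t=\xi_t-\xi_{t+1}$ for $t\le T$. This pair is a path in either of two cases:

- **Type I:** $\xi_T=0$, $h_0,\dots,h_{T-1}>0$, and $h_T<0<p_T$.
- **Type II:** $\xi_{T+1}=0$ and $h_0,\dots,h_T>0$.

In each case, all steps are accepted until the position reaches zero, and all later steps are rejected.

Define polynomials by $\phi_0=1$, $\phi_1(\nu)=1-\nu$, and $\phi_{t+1}=(1+\beta-\nu)\phi_t-\beta\phi_{t-1}$. The vector $\xi(\nu)=(\phi_t(\nu))_{t\le T+1}$ gives $h_t=\nu x_t$. Its kernels are therefore
$$\mathcal A=0,\qquad \mathcal S(t,t')=(\nu-\lambda)(a-\nu)\phi_t(\nu)\phi_{t'}(\nu)\quad(t,t'\le T). \tag{A.2}$$

The roots of $\phi_t$ are the eigenvalues of the $t\times t$ tridiagonal matrix with diagonal $(1,1+\beta,\dots,1+\beta)$ and off-diagonal entries $-\sqrt\beta$. They are simple and strictly interlace as $t$ increases. They are positive because all leading minors of this matrix equal one.

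Let $\ell_t$ be the smallest root. Raising the first diagonal entry to $1+\beta$ gives a Toeplitz matrix, so
$$\ell_t\le1+\beta-2\sqrt\beta\cos\frac\pi{t+1}\le r^2+\frac{\pi^2}{(t+1)^2}.$$
At $\nu=\ell_t$, the values $\phi_0,\dots,\phi_t$ decrease from one to zero, and the $j$th decrement is at most $j\ell_t$. Hence $\ell_t\ge2/(t(t+1))$. Since $6/\sqrt a\le T$ and $T+2\le12/\sqrt a$, these bounds give
$$\lambda<a/72\le\ell_{T+1}<\ell_T<a. \tag{A.3}$$

We now find one path of each type, of the form
$$\xi^{\rm I}=\xi(\nu_1)+\theta\xi(\nu_2),\qquad \xi^{\rm II}=\xi(\nu_2)-\theta\xi(\nu_1).$$
At $\theta=0$, the equations $\xi^{\rm I}_T=\xi^{\rm II}_{T+1}=0$ hold for $(\nu_1,\nu_2)=(\ell_T,\ell_{T+1})$. The roots are simple, so the implicit function theorem continues this solution to small $\theta>0$.

All required sign conditions are strict at $\theta=0$, except $h^{\rm I}_T<0$. That condition follows from
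$$h^{\rm I}_T=\nu_1\phi_T(\nu_1)+\theta\nu_2\phi_T(\nu_2)=\theta(\nu_2-\nu_1)\phi_T(\nu_2)<0.$$
The pair $(\xi^{\rm I},\xi^{\rm II})$ is a scaled rotation of $(\xi(\nu_1),\xi(\nu_2))$. By (A.2) and (A.3), its total kernels satisfy $\mathcal A=0$ and $\mathcal S\succeq0$.

### A.3 Correcting the kernels

Temporarily ignore the sign conditions. The kernels of a family of vectors $\xi$ are linear functions $\mathcal A[Z]$ and $\mathcal S[Z]$ of $Z=\sum\xi\xi^\top$. We extend them linearly to all symmetric $Z$.

For $t<t'\le T$, the entry $\mathcal A[Z](t,t')$ equals $-Z_{t,t'+1}$ plus terms whose indices are at most $t'$. Set the diagonal and first off-diagonals to zero and solve column by column. This produces a symmetric $Z'$ with $\mathcal A[Z']=-\mathcal A_0$ and $Z'_{T,T+1}=0$.

By (A.3), $\phi_T\phi_{T+1}$ takes both signs on $(\lambda,a)$. We can therefore choose $T+2$ distinct points $\omega_j\in(\lambda,a)$ and positive weights $c_j$ such that
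$$Z^*=\sum_jc_j\,\xi(\omega_j)\xi(\omega_j)^\top\quad\text{has}\quad Z^*_{T,T+1}=0.$$
Since $\deg\phi_t=t$, the matrix $Z^*$ is positive definite. By (A.2), $\mathcal A[Z^*]=0$ and $\mathcal S[Z^*]$ is positive definite on $\{0,\dots,T\}$. For large $\Lambda$, the matrix $Z=Z'+\Lambda Z^*$ is thus positive definite, has $Z_{T,T+1}=0$, and has kernels satisfying (A.1).

View $Z$ as the Gram matrix of $T+2$ vectors. The vectors with indices $T$ and $T+1$ are orthogonal. Take coordinates in an orthonormal basis whose first element is parallel to the vector with index $T$. This writes $Z=\sum\xi\xi^\top$ with $T+2$ terms, each having $\xi_T=0$ or $\xi_{T+1}=0$.

It remains to restore the sign conditions. Replace a term with $\xi_T=0$ by the three vectors
$$\frac{M\xi^{\rm I}+\xi}{\sqrt2},\qquad \frac{M\xi^{\rm I}-\xi}{\sqrt2},\qquad M\xi^{\rm II}.$$
For the other terms, exchange the roles of I and II. For large $M$, all these vectors define paths, because the sign conditions are strict. The replacement adds only a positive multiple of the kernels of the pair $(\xi^{\rm I},\xi^{\rm II})$, so (A.1) is preserved.

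Lemma 5.2 now realizes all $8d+3(T+2)$ paths by one matrix. After time $T$, the added paths vanish and $\|x_t\|=\|x^\circ_{t-4}\|$. This proves Lemma 5.3. □

## B Details of the scalar obstructions

We prove Lemma 5.4. Take $x_0=1$, and write $y$ for the incoming momentum of a step.

**(a)** Use curvature $a$. If $x>0$ and $-2x\le y\le0$, then $p\ge2x$ and the step is accepted. Thus $x^+=x-p\le-x$ and $0<p\le2|x^+|$. This is the same configuration with signs reversed, so $|x_t|$ never decreases.

**(b)** Use curvature $\lambda$, and put $\delta=2\lambda/r\le r/2$. If $x>0$ and $0\le y\le\delta x$, then $0<p\le\delta(1-r/2)x\le\delta(1-\delta)x$. Hence $x^+\ge(1-\delta)x$ and $p\le\delta x^+$. Induction gives $x_t\ge(1-\delta)^t$.

**(c)** Choose a curvature $\nu\in[\lambda,2\lambda]$ that is transcendental over $\mathbb Q(\beta)$. Each $x_t$ is a polynomial in $\nu$ over this field with constant term one, so $x_t\ne0$. Note that $\nu/\sigma\le\nu^{1/3}\le1/2$.

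Suppose step $\tau$ is accepted from $x_\tau=A>0$ with $y\le0$, as it is for $\tau=0$. Then $x_{\tau+1}\ge A/2$. As long as the position stays positive, later steps are accepted and $p_t\ge\beta^{t-\tau}\nu A/2$ for $t>\tau$. If it stays positive forever, then $x_t>p_t$, and the convergence factor is at least $\beta\ge1-\sigma$.

Otherwise, let $x_{\tau'}=-B$ be the first negative position. The momentum $Y=p_{\tau'-1}$ satisfies
$$Y>B,\qquad Y\ge\beta^{\tau'-\tau}\nu A/2.$$
There follow $W\ge1$ rejected steps, until the new momentum becomes negative at step $\tau''=\tau'+W$. On each of the steps $\tau',\dots,\tau''$,
$$y^++\nu B/\sigma\ge(1-\sigma)(y+\nu B/\sigma).$$
Consequently $(1-\sigma)^{W+1}Y\le\nu B/\sigma$, and so $(1-\sigma)^{2W}\le\nu^{1/3}B/Y\le1/2$. Taking fourth powers gives $(1-\sigma)^{8W}\le\nu B/(2Y)$. Therefore
$$\frac BA\ge\frac{\nu B}{2Y}\,\beta^{\tau'-\tau}\ge(1-\sigma)^{8(\tau''-\tau)}.$$
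At time $\tau''$, the initial configuration recurs with signs reversed. Iterating gives $q\ge(1-\sigma)^8\ge1-8\sigma$. □
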